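# Adaptive Regression for All Convex Losses, and Without Realizability

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider estimating a regression function $f^\star$ from i.i.d. data, given a countable class $\mathcal F$ and a prior $\pi$. For $f^\star\in\mathcal F$ and labels bounded by $B$, van der Hoeven [2026] proved a prior-dependent second-order bound on the mean of the error $\Delta=|\widehat f(X)-f^\star(X)|$. We strengthen its conclusion and, with a second estimator, weaken its assumptions.

Our first estimator satisfies, with probability at least $1-\delta$ and for all nondecreasing $h:[0,2B]\to[0,1]$ at once,
$$\mathbb E_X[h(\Delta)\Delta]\le C\sqrt{\frac{\mathbb E_X[h(\Delta)^2\sigma(X)]\,\Gamma(f^\star)}{n}}+\frac{CB\,\Gamma(f^\star)}{n},\qquad \Gamma(f)=\log\frac{10}{\delta\pi(f)},$$
where $\sigma(X)$ is the conditional variance. The case $h\equiv1$ is the earlier bound without its $\log\log n$ term. The full statement makes this one estimator minimax optimal for every convex function of the error and every law of $\sigma(X)$ on $[0,3B^2/4]$, even against estimators that know $\sigma$.

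Our second estimator needs neither realizability nor any moment of the labels beyond the first. It satisfies an $L_1$ oracle inequality with the optimal leading constant 2, and misspecification does not enter its remainder.

## 1 Introduction

Let $(X_t,Y_t)$, $t=1,\dots,n$, be independent copies of $(X,Y)\in\mathcal X\times\mathbb R$. Write $f^\star(X)=\mathbb E[Y|X]$ and $\sigma(X)=\operatorname{Var}(Y|X)$. The learner knows a countable class $\mathcal F$ of functions bounded by $B$, and a prior $\pi$ with full support. We call the problem *bounded and realizable* if $|Y|\le B$ and $f^\star\in\mathcal F$.

For such problems, Theorem 2 of van der Hoeven [2026] gives an estimator that satisfies, with probability at least $1-\delta$,
$$\mathbb E_X|\widehat f(X)-f^\star(X)|\le C\sqrt{\frac{\mathbb E_X[\sigma(X)]\,\Gamma_0}{n}}+\frac{CB\,\Gamma_0}{n},\qquad \Gamma_0=\log\frac{1+\log(Bn)}{\delta\pi(f^\star)}.\tag{1}$$

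This bound controls only the mean of the error. For the $L_p$ error it implies the rate $n^{-1/(2p)}$, whereas least squares achieves $n^{-1/2}$ for $p\le2$, with a bound that does not adapt to the noise. It also does not apply when $f^\star\notin\mathcal F$ or the labels are unbounded.

**Contributions.**

- **Weighted second-order bounds.** Theorem 2 shows that (1) holds, without the iterated logarithm, under all nondecreasing weightings of the error simultaneously.
- **Optimality for all convex losses.** Theorem 3 determines the minimax error for each convex function of the error and each law of $\sigma(X)$, up to a constant rescaling of the error. Our estimator attains it without knowing either.
- **Misspecification and heavy tails.** Theorem 4 bounds the $L_1$ error by twice the approximation error plus a remainder governed by the noise alone. For finite variance, this remainder is at most the right side of (1) with $\Gamma$ in place of $\Gamma_0$.
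- **Matching lower bounds.** Theorem 5 shows that the constant 2 and the noise term are optimal. It also shows that this guarantee requires knowledge of $\delta$, even for binary labels.

**Related Work.** Li and Jun [2025] obtained a second-order bound for finite classes, with complexity $\log(n|\mathcal F|/\delta)$, by letting candidates bet against one another with clipped linear stakes. Algorithm 1 keeps their betting structure but learns an arbitrary monotone stake for each pair. It also draws on selection by pairwise tests [Birgé, 2006], complexity penalties [Barron and Cover, 1991], and tests fitted on held-out data [Wasserman et al., 2020]. Goldenshluger [2009] treats $L_p$ losses under Gaussian noise, with a procedure that depends on $p$.

Baraud and Maillard [2025] introduced a min-max sign estimator for fixed design with heteroscedastic, heavy-tailed errors. Li, Han and Jun [2026] showed that it adapts to the variance and has approximation factor 3 under misspecification, which is optimal among estimators with values in $\mathcal F$. For the absolute loss alone, sign tests and Bernstein's inequality already remove the iterated logarithm. The content of Theorem 2 is that uniformity over all weights costs nothing further.

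In density estimation, the optimal factor 2 is due to Bousquet et al. [2019], with the lower bound coming from Chan et al. [2014]. Combining multiplicative weights with pointwise weighted medians or quantiles, as Algorithm 2 does, is an idea of Zou [2026], Kale et al. [2026] and Aamand et al. [2026]. Their remainder is the worst-case $\sqrt{\log(|\mathcal F|/\delta)/n}$. Our task is to keep the factor 2 while paying only for the label noise, although under random design misspecification can be indistinguishable from noise.

Our weight update combines per-expert Prod updates [Gaillard et al., 2014], weighted entropy [Chen et al., 2021], and tuning by accumulated gaps [de Rooij et al., 2014, Orseau and Hutter, 2021]. The data-driven soft truncation follows Catoni [2012] and Lee and Valiant [2021]. In mean estimation, Dang et al. [2023] study optimality for each distribution, and Devroye et al. [2016] study the need to know $\delta$.

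**Notation.** We put $D=2B$, $L=\log(10/\delta)$ and $\Gamma(f)=L+\log(1/\pi(f))$. Norms $\|\cdot\|_p$ are taken under the law of $X$, and $\mathbb E_t$ conditions on everything before round $t$. The letter $C$ denotes absolute constants, and $\operatorname{sign}(0)=0/0=0$. Our estimators may use an independent *pilot sample* $(X_t',Y_t')_{t\le n}$. Obtaining it by halving the data affects only $C$.

## 2 Algorithm

Sections 2–4 concern bounded and realizable problems. In Algorithm 1, each candidate $f$ bets against each candidate $g$ that the label falls on its own side of $g$. The stake grows with the disagreement between the two, in a way learned from the pilot sample. Let $\mathcal H$ be the set of nondecreasing functions $[0,D]\to[0,1]$.

> **Algorithm 1: Betting with monotone stakes**
>
> **Input** $\mathcal F,\pi,B$.
>
> **for** each ordered pair $(f,g)$, with $d=|f-g|$, **do**
>
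> 1. Choose $h_{f,g}\in\mathcal H$ maximizing
> $$\sum_{t=1}^n\Big(h(d(X_t'))\frac{d(X_t')}{D}-h(d(X_t'))^2\frac{(Y_t'-f(X_t'))^2}{D^2}\Big).$$
> 2. Compute
> $$W_{f,g}=\prod_{t=1}^n\Big(1+h_{f,g}(d(X_t))\operatorname{sign}(f(X_t)-g(X_t))\frac{Y_t-g(X_t)}{26D}\Big).$$
>
> **Output** a minimizer $\widehat f$ of $W(g)/\pi(g)^2$, where $W(g)=\sum_f\pi(f)W_{f,g}$.

Step 1 is a concave isotonic problem in the $n$ observed values of $h$. We take the maximizer of least Euclidean norm and its smallest extension in $\mathcal H$. The final minimum is attained because $W(g)\ge(25/26)^n$ and $\pi$ is summable. The algorithm does not use $\delta$.

**Lemma 1.** *With probability at least $1-e^{-L}$, we have $\log W_{f^\star,\widehat f}+2\Gamma(\widehat f)\le3\Gamma(f^\star)$.*

*Proof.* Given the pilot sample, each $W_{f,f^\star}$ is a product of independent positive factors of mean one. By Markov's inequality, $W(f^\star)\le e^L$ with probability at least $1-e^{-L}$. On this event,
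$$\frac{\pi(f^\star)W_{f^\star,\widehat f}}{\pi(\widehat f)^2}\le\frac{W(\widehat f)}{\pi(\widehat f)^2}\le\frac{e^L}{\pi(f^\star)^2}.$$
Take logarithms and add $2L$ to both sides. □

## 3 Weighted Second-Order Bounds

Lemma 1 says that $f^\star$ wins little against $\widehat f$ with the learned stake. We now deduce that no monotone stake would win much. Recall that $\Delta=|\widehat f(X)-f^\star(X)|$.

**Theorem 2.** *For every $\delta\in(0,1)$, with probability at least $1-\delta$, the output of Algorithm 1 satisfies, for all $h\in\mathcal H$,*
$$\mathbb E_X[h(\Delta)\Delta]\le C\sqrt{\frac{\mathbb E_X[h(\Delta)^2\sigma(X)]\,\Gamma(f^\star)}{n}}+\frac{CB\,\Gamma(f^\star)}{n}.$$

*Proof sketch.* Fix $g$. The objective defining $h_{f^\star,g}$ is an empirical signal term minus an empirical variance term. Both $h$ and $h^2$ are mixtures of indicators of rays, and rays are nested. Hence both terms are within constant factors of their means, uniformly over $\mathcal H$, up to an additive $O(\Gamma(g))$. No discretization of $\mathcal H$ is needed, so no function of $n$ enters $\Gamma$. The learned stake is therefore comparable with the best monotone stake, and Lemma 1 limits its winnings against $g=\widehat f$. Appendix A has the details. □

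### 3.1 Example applications

Suppose that $\sigma(X)\le s^2$ for an unknown $s$, and put $\varepsilon=\Gamma(f^\star)/n$.

**Tails of the error.** Taking for $h$ the indicator of $(x,\infty)$ gives, for all $x>0$,
$$\mathbb P_X(\Delta>x)\le C\varepsilon\Big(\frac{s^2}{x^2}+\frac Bx\Big).$$
For fixed $x$ this is of order $1/n$, whereas (1) gives $1/\sqrt n$.

**Covariate shift.** Let $Q$ have density at most $\lambda$ with respect to the law of $X$. Choose $h\in\mathcal H$ equal to 0 below and 1 above a suitable quantile of $\Delta$, with $\mathbb E_Xh(\Delta)=1/\lambda$. Then
$$\mathbb E_Q\Delta\le\lambda\,\mathbb E_X[h(\Delta)\Delta]\le Cs\sqrt{\lambda\varepsilon}+CB\lambda\varepsilon .$$
This holds for all $Q$ and $\lambda$ at once. The leading term obtained from (1) is larger by a factor $\sqrt\lambda$.

## 4 General Convex Losses

In this section a *loss* is a convex $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$. For a law $\nu$ of conditional variances, define
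$$M_\varphi(\nu,\varepsilon)=\sup\Big\{\mathbb E\varphi(U):\ V\sim\nu,\ \ 0\le U\le B,\ \ \mathbb E\frac{U^2}{V+U^2}\le\varepsilon\Big\},$$
where the supremum is over joint laws of $(U,V)$. Informally, $U^2/(V+U^2)$ is the information that one label of variance $V$ carries about an error of size $U$.

**Theorem 3.**

*(a) Let $\nu$ be the law of $\sigma(X)$. On the event of Theorem 2, every loss $\varphi$ satisfies*
$$\mathbb E_X\varphi(\Delta/C)\le M_\varphi\big(\nu,\Gamma(f^\star)/n\big).$$

*(b) Let $k\ge1$ be an integer, $\delta\le1/16$ and $\varepsilon=(k+\log(1/\delta))/n\le1$. Fix a loss $\varphi$ and a law $\nu$ on $[0,3B^2/4]$. There are a class of at most $2^k$ functions, a law of $X$, and a function $\sigma$ with $\sigma(X)\sim\nu$ such that the following holds. For every estimator, some bounded and realizable problem with this class, marginal and variance function has*
$$\mathbb P\big(\mathbb E_X\varphi(C\Delta)\ge M_\varphi(\nu,\varepsilon)\big)>\delta.$$

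The proof is in Appendix B. Under the uniform prior in (b), $\Gamma(f^\star)/n\le2\varepsilon$. Setting $U$ to zero with probability $1/2$ shows that $M_\varphi(\nu,2\varepsilon)\le2M_\varphi(\nu,\varepsilon)$. The two parts therefore match up to the value of $C$. The estimator in (b) may depend on $\varphi$, $\sigma$, $\delta$ and the marginal, none of which Algorithm 1 uses.

As an example take $\varphi(x)=x^p$ with $1\le p\le2$. A feasible pair has $\mathbb P(U^2>V)\le2\varepsilon$ and $\mathbb E[(U^2/V)\mathbf 1\{U^2\le V\}]\le2\varepsilon$. Hölder's inequality and part (a) give, simultaneously for all such $p$,
$$\|\widehat f-f^\star\|_p\le C\sqrt{\frac{\|\sigma\|_{p/(2-p)}\,\Gamma(f^\star)}{n}}+CB\Big(\frac{\Gamma(f^\star)}{n}\Big)^{1/p}.$$
At $p=1$ this improves (1), and at $p=2$ it is the fast rate for the squared loss.

## 5 Misspecification and Heavy Tails

We now assume only that $\mathbb E|Y|<\infty$ and $|f^\star|\le B$. The function $f^\star$ need not belong to $\mathcal F$. We measure the noise $\xi=Y-f^\star(X)$ by
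$$\rho_u(x)=\frac{x^2}{u+|x|},\qquad H(u)=\mathbb E\rho_u(\xi),\qquad N(\varepsilon)=\inf_{u>0}\{\varepsilon u+H(u)\}.$$
For $p\in[1,2]$ we have $\rho_u(x)\le|x|^pu^{1-p}$, so $N(\varepsilon)\le2(\mathbb E|\xi|^p)^{1/p}\varepsilon^{1-1/p}$. In particular $N(\varepsilon)\le2\sqrt{\varepsilon\,\mathbb E_X[\sigma(X)]}$.

> **Algorithm 2: Regularized weighted medians**
>
> **Input** $\mathcal F,\pi,B$ and $\tau\in[140D,\infty]$. Set $\gamma(f)=1+\log(1/\pi(f))$, $U_1(f)=0$ and $b_1(f)=3D$.
>
> **for** $t=1,\dots,n$ **do**
>
> 1. Let $w_t(f)=\pi(f)\exp\big((U_t(f)-\mu_t)/b_t(f)\big)$, with $\mu_t$ chosen so that the weights sum to one.
> 2. Let $z_t(x)$ minimize $\sum_fw_t(f)\big(|f(x)-z|+(f(x)-z)^2/(2D)\big)$ over $z$.
> 3. Let $\kappa_t(f,x)=s_t(f,x)+(f(x)-z_t(x))/D$. Here $s_t(f,x)=\operatorname{sign}(f(x)-z_t(x))$, except that ties receive a common value in $[-1,1]$ for which $\sum_fw_t(f)\kappa_t(f,x)=0$.
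> 4. With $r_t=Y_t-z_t(X_t)$ and $\psi_t=r_t/(1+|r_t|/\tau)$, set
> $$G_t(f)=\kappa_t(f,X_t)\psi_t+|\psi_t|+(|\psi_t|-D)_+.$$
> 5. For each $f$, put $\widetilde G_t=b_t\log(1+G_t/b_t)$, $U_{t+1}=U_t+\widetilde G_t$ and $b_{t+1}=b_t+(G_t-\widetilde G_t)/\gamma$.
>
> **Output** $\widehat f=\frac1n\sum_{t=1}^nz_t$.

The tie value in step 3 exists by first-order optimality in step 2. Since $|z_t|\le B$, we have $|\kappa_t|\le2$, $G_t\ge-D$ and $|G_t|\le4|\psi_t|$. Thus the logarithm is defined. Also $U_t$ and $b_t$ are bounded in $f$, so $\mu_t$ exists and is unique.

To choose $\tau$, let $Y^\circ$ denote $Y$ clipped to $[-B,B]$, and let $R=|Y-Y^\circ|$. With sums taken over the pilot sample, define
$$\widehat\Psi(\tau)=\frac1{\tau^2}\Big(\sum(R\wedge\tau)^2+\inf_{g\in\mathcal F}\Big\{\sum(Y^\circ-g(X))^2+D^2\Gamma(g)\Big\}\Big).$$
This function decreases continuously and strictly from $\infty$ to 0. With $K=2\cdot10^5$, we set
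$$\tau=\max\{140D,\ \widehat\Psi^{-1}(KL)\}.\tag{2}$$

**Theorem 4.**

*(a) With $\tau$ as in (2), with probability at least $1-\delta$,*
$$\|\widehat f-f^\star\|_1\le\inf_{f\in\mathcal F}\Big\{2\|f-f^\star\|_1+CN\Big(\frac{\Gamma(f)}n\Big)+\frac{CB\,\Gamma(f)}n\Big\}.\tag{3}$$

*(b) Let $\tau=\infty$, and suppose that $|Y|\le B'$ for an unknown $B'\ge B$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\|\widehat f-f^\star\|_1\le\inf_{f\in\mathcal F}\Big\{2\|f-f^\star\|_1+C\|f-f^\star\|_2\sqrt{\frac Ln}+C\sqrt{\frac{\mathbb E_X[\sigma(X)]\,\Gamma(f)}n}+\frac{CB'\,\Gamma(f)}n\Big\}.$$

*Proof sketch.* A second-order analysis charges for the residuals $r_t$, which contain misspecification as well as noise. Three devices remove the former. Adding $|\psi_t|$ to every gain leaves the regret unchanged, but nearly cancels the gain of a candidate on the wrong side of $z_t$. The quadratic term in step 2 creates a surplus that pays for a candidate on the correct side. Truncation creates a further surplus, which under (2) pays for the martingale fluctuations. See Appendix C. □

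In the realizable case one can take $B=\sup_{f\in\mathcal F}\sup_x|f(x)|$, which depends only on the class. Part (b) then gives (1) without the iterated logarithm, using neither $\delta$ nor a bound on the labels.

The last term of (3) is necessary by Theorem 3(b), applied with zero variance and $\varphi(x)=x$. The next theorem, proved in Appendix D, covers the other terms.

**Theorem 5.**

*(a) Let $k,\delta,\varepsilon$ be as in Theorem 3(b), and fix any law with finite mean for $|Y|$. There is a class of at most $2^k$ functions such that every estimator, on some realizable problem with this law of $|Y|$, has $\|\widehat f-f^\star\|_1\ge\min\{B,N(\varepsilon)\}/C$ with probability exceeding $\delta$.*

*(b) For each $c<2$ there is a class of two functions with the following property. There are no estimators and numbers $r_n\to0$ such that $\|\widehat f-f^\star\|_1\le c\min_f\|f-f^\star\|_1+r_n$ holds with probability $3/4$ under all distributions with binary labels.*

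*(c) Whatever the value of $C$, no estimator that is not given $\delta$ satisfies (3) for all $n$, all $\delta$, and all problems with two candidates and binary labels.*

## 6 Conclusion

In the setting of (1), one estimator is optimal for all convex functions of the error, and knowing the variance function would not improve its minimax rate. For the absolute loss, realizability and boundedness of the labels can both be dropped, at the unavoidable cost of twice the approximation error.

These guarantees come from different estimators, and we do not know whether one estimator can have both. Algorithm 1 needs a bound on the labels and solves $|\mathcal F|^2$ isotonic problems. Our constants are large, and we have not tried to optimize them.

## A Proof of Theorem 2

Fix $g\in\mathcal F$, and put $x=\Gamma(g)$ and $d=|f^\star(X)-g(X)|$. Define
$$a(h)=n\,\mathbb E[h(d)\,d/D],\qquad v(h)=n\,\mathbb E[h(d)^2(Y-f^\star(X))^2/D^2].$$
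Let $\widehat a,\widehat v$ be the corresponding sums over the pilot sample, so that $\widehat h=h_{f^\star,g}$ maximizes $\widehat a-\widehat v$.

Apply Lemma 9 twice, noting that $h^2\in\mathcal H$. With probability at least $1-8e^{-x}$, on all of $\mathcal H$,
$$a/4-x\le\widehat a\le3a+9x,\qquad v/4-x\le\widehat v\le3v+9x.$$
On this event, every $h\in\mathcal H$ satisfies
$$a(\widehat h)-\frac{v(\widehat h)}{12}\ge\frac{(\widehat a-\widehat v)(\widehat h)-10x}3\ge\frac{(\widehat a-\widehat v)(h)-10x}3\ge\frac{a(h)-12v(h)}{12}-\frac{20x}3.\tag{4}$$

Now condition on the pilot sample. The factors of $W_{f^\star,g}$ are independent copies of a variable $1+Z$ with $|Z|\le1/26$. Since $\mathbb E[Y-f^\star(X)|X]=0$ and $\widehat h(d)d/D\le1$,
$$n\,\mathbb EZ=a(\widehat h)/26,\qquad n\,\mathbb EZ^2\le\big(a(\widehat h)+v(\widehat h)\big)/676.$$
From $(1+Z)^{-1}\le1-Z+2Z^2$ we obtain
$$\mathbb E\big[W_{f^\star,g}^{-1}\big]\le\exp\Big(-\frac6{169}\big(a(\widehat h)-v(\widehat h)/12\big)\Big).$$
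By Markov's inequality and (4), with total probability at least $1-9e^{-x}$,
$$\log W_{f^\star,g}+2\Gamma(g)\ge\frac{a(h)-12v(h)}{338}\qquad\text{for all }h\in\mathcal H.$$

We have $\sum_ge^{-\Gamma(g)}=e^{-L}=\delta/10$. Hence, with probability at least $1-\delta$, this inequality holds for all $g$ and the conclusion of Lemma 1 holds too. Take $g=\widehat f$ and replace $h$ by $\alpha h$ with $\alpha\in(0,1]$. This gives
$$a(h)\le12\alpha\,v(h)+1014\,\Gamma(f^\star)/\alpha.$$
The choice $\alpha=\min\{1,\sqrt{\Gamma(f^\star)/v(h)}\}$ yields $a(h)\le C\sqrt{v(h)\Gamma(f^\star)}+C\Gamma(f^\star)$. Multiply by $D/n$. □

## B Proof of Theorem 3

*Part (a).* Let $\varepsilon=\Gamma(f^\star)/n$. If $\varepsilon\ge1$, then $U=B$ is feasible and the claim follows from $\Delta\le2B$. Assume $\varepsilon<1$.

The function $h(x)=\varphi(x)/x$ is nondecreasing. Put $S=\mathbb E_X[h(\Delta)^2\sigma(X)]$. By Theorem 2 and homogeneity in $h$, there is an absolute constant $C_0\ge2$ with
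$$\mathbb E_X\varphi(\Delta)\le C_0\max\{\sqrt{\varepsilon S},\ \varepsilon Bh(2B)\}.$$

Suppose the second term attains the maximum. Let $U=B$ with probability $\varepsilon$ and $U=0$ otherwise. This is feasible, and by convexity
$$\mathbb E_X\varphi(\Delta)\le\tfrac12C_0\varepsilon\varphi(2B)\le\mathbb E\varphi(C_0U).$$

Otherwise take $V=\sigma(X)$ and $U=\sqrt{\varepsilon/S}\,h(\Delta)V$. Then $U\le V/B\le B$ and $\mathbb E[U^2/V]=\varepsilon$, so the pair is feasible. Moreover $\mathbb E[h(\Delta)U]=\sqrt{\varepsilon S}$. Monotonicity of $h$ gives $h(x)y\le\varphi(x)+\varphi(y)$ for $x,y\ge0$. Therefore
$$2\,\mathbb E_X\varphi(\Delta)\le\mathbb E[h(\Delta)\,2C_0U]\le\mathbb E_X\varphi(\Delta)+\mathbb E\varphi(2C_0U).$$

In both cases $\mathbb E_X\varphi(\Delta)\le\mathbb E\varphi(2C_0U)$ for a feasible pair. Apply this to the loss $\varphi(\cdot/(2C_0))$. □

Part (b) uses a hypercube construction of a standard kind [Tsybakov, 2009, Chapter 2]. Let $(Z,T,\beta)$ be random, with $T\ge0$ integrable and $\beta\in[0,1]$. Let $J$ be independent of them and uniform on $\{1,\dots,k\}$. For $\omega\in\{\pm1\}^k$, define $P_\omega$ by $X=(J,Z)$ and $Y=\zeta T$, where $\zeta\in\{\pm1\}$ has mean $\omega_J\beta$ given $(J,Z,T,\beta)$. The regression function is $f_\omega(X)=\omega_Jm(Z)$, where $m(Z)=\mathbb E[\beta T|Z]$.

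**Lemma 6.** *Let $k,\delta,\varepsilon$ be as in Theorem 3(b), and suppose $\mathbb E\beta^2\le\varepsilon/50$. For every estimator and loss $\varphi$, there is an $\omega$ under which $\mathbb E_X\varphi(|\widehat f-f_\omega|)\ge\frac14\mathbb E\varphi(m(Z))$ with probability exceeding $\delta$.*

*Proof.* Let $\widehat\omega_j$ be the sign for which $\widehat f$ has the smaller expected loss given $J=j$. Since $\varphi(|y-m|)+\varphi(|y+m|)\ge2\varphi(m)$, the other sign has expected loss at least $\mathbb E\varphi(m(Z))$. It therefore suffices to find an $\omega$ under which $\widehat\omega$ has at least $k/4$ wrong coordinates with probability exceeding $\delta$. We may reveal $(J,Z,T,\beta,\zeta)$ for every observation. Put $I=n\mathbb E\beta^2$.

Suppose $k\le4\log(1/\delta)$, so that $I\le\frac1{10}\log(1/\delta)$. The Hellinger affinity of $P_\omega^n$ and $P_{-\omega}^n$ is
$$\big(\mathbb E\sqrt{1-\beta^2}\big)^n\ge(1-\mathbb E\beta^2)^n\ge e^{-2I}.$$
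Any $\widehat\omega$ differs from $\omega$ or from $-\omega$ in at least $k/2$ coordinates. By Le Cam's inequality $\int\min(dP,dQ)\ge\frac12(\int\sqrt{dP\,dQ})^2$, one of the two failure probabilities is at least $e^{-4I}/4\ge\delta^{2/5}/4>\delta$.

Suppose $k>4\log(1/\delta)$, so that $k>11$ and $I\le k/40$. Let $P_0$ make $\zeta$ a fair sign. The likelihood ratio of $P_\omega^n$ to $P_0^n$ has second moment at most $e^I$. Hence $P_\omega^n(A)\le\sqrt{e^IP_0^n(A)}$ for every event $A$. Under $P_0$ and an independent uniform $\omega$, Hoeffding's inequality bounds the probability of fewer than $k/4$ errors by $e^{-k/8}$. The success probability under $P_\omega^n$, averaged over $\omega$, is thus at most $e^{k/80-k/16}<15/16\le1-\delta$. □

*Part (b).* Choose a feasible pair with $\mathbb E\varphi(U)\ge M_\varphi(\nu,\varepsilon)/2$. Using an independent coin, let $U'=U/2$ with probability $1/50$ and $U'=0$ otherwise. Put
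$$Z=(U',V),\qquad T=\sqrt{V+U'^2}\le B,\qquad\beta=U'/T.$$
Then $\mathbb E\beta^2\le\varepsilon/50$ and $m(Z)=U'$. The conditional variance equals $V$ under every $P_\omega$. Lemma 6, applied to $\varphi(800\,\cdot)$, gives the lower bound
$$\mathbb E\varphi(400U)/200\ge2\,\mathbb E\varphi(U)\ge M_\varphi(\nu,\varepsilon).\qquad\square$$

## C Proof of Theorem 4

The function $\rho_u(x)$ is even and convex in $x$, and nonincreasing in $u$. We set $\rho_\infty=0$. Directly from the definition,
$$\rho_u(x)\le\min\{x^2/u,|x|\},\qquad|x|\le u+\rho_u(x),\qquad(|x|\wedge u)^2\le2u\rho_u(x),$$
and $\rho_u(cx)\le c^2\rho_u(x)$ for $c\ge1$. By convexity, $\rho_u(x+y)\le2\rho_u(x)+2\rho_u(y)$. Together with the conditional Jensen inequality, this gives, for every bounded $g$,
$$H(u)\le4\,\mathbb E\rho_u(Y-g(X)).\tag{5}$$

The expressions inside the infima in Theorem 4 are deterministic. By continuity of probability, it suffices to prove each bound for a fixed $f$. We condition on the pilot sample, which fixes $\tau$, and we fix $u\ge140D$.

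**Step 1: one round.** Drop the index $t$, and evaluate all quantities at $f$ and $X$. Put $a=f-z$ and $m=f^\star-z$. Then $r=m+\xi$, and $|a|,|m|,|a-m|\le D$. Define
$$S=\kappa m-|m|+2|a-m|,\qquad p=sm+|m|\ge0.$$
We claim that
$$4a^2+p^2\le8DS.\tag{6}$$

- If $a=0$, then $S=p\le2D$.
- If $a\ne0$ and $am\le0$, then $p=0$ and $S=|a|(2-|m|/D)\ge|a|$.
- If $am>0$, then $p=2|m|$ and $S=am/D+2|a-m|\ge(a^2+m^2)/(2D)$.

Each case gives (6). By Cauchy–Schwarz, $(p+|a|)^2\le10DS$.

Let $q=\kappa r+|r|$. Then $|q|\le3|r|$ and $|q|\le p+|a|+3|\xi|$. Since $(|\psi|-D)_+\le|\xi|$, we also have $|G|\le|q|+|\xi|$. Hence, for every $y>0$,
$$\max\{\rho_y(q),\rho_y(G)\}\le\rho_y(p+|a|+4|\xi|)\le20DS/y+32\rho_y(\xi).\tag{7}$$

Using $q|r|\le(q^2+r^2)/2$ and $|q|\le3|r|$, we get
$$\kappa\psi=\kappa r+\rho_\tau(r)-\frac{q|r|}{\tau+|r|}\ge\kappa r+\tfrac12\rho_\tau(r)-\tfrac32\rho_\tau(q).$$
Apply (7) with $y=\tau$ and with $y=u$. Since $30D/\tau+40D/u\le1/2$,
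$$\kappa\psi-2\rho_u(G)\ge\kappa\xi+|z-f^\star|-2|f-f^\star|+\tfrac12S+\tfrac12\rho_\tau(r)-48\rho_\tau(\xi)-64\rho_u(\xi).\tag{8}$$

**Step 2: regret and concentration.** Let $\theta\ge3D$ be a constant with $16|\psi_t|\le\theta$ almost surely. Put
$$Z_t=\kappa_t\psi_t-2\rho_u(G_t(f))-16\psi_t^2/\theta.$$
By step 3 of the algorithm, $G_t(f)-\sum_gw_t(g)G_t(g)=\kappa_t\psi_t$. Lemma 10 therefore gives $\sum_tZ_t\le4\gamma(f)u+2\theta$.

We have $|Z_t|\le11|\psi_t|\le\theta$. Since $e^y\le1+y+y^2$ for $y\le1$,
$$\mathbb E_te^{-Z_t/\theta}\le\exp\big(-\mathbb E_tZ_t/\theta+121\,\mathbb E_t\psi_t^2/\theta^2\big).$$
Apply Markov's inequality to the resulting supermartingale, and use $L\ge2$. With probability at least $1-e^{-L}$,
$$\sum_t\mathbb E_t\big[\kappa_t\psi_t-2\rho_u(G_t(f))-137\psi_t^2/\theta\big]\le4\gamma(f)u+2\theta L.$$

Insert (8), and note that $\mathbb E_t[\kappa_t\xi_t]=0$. By Jensen's inequality,
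$$\|\widehat f-f^\star\|_1\le2\|f-f^\star\|_1+\frac{4\gamma(f)u}n+64H(u)+48H(\tau)+\mathcal E,\tag{9}$$
where
$$\mathcal E=\frac{2\theta L}n+\frac1n\sum_t\mathbb E_t\Big[\frac{137\psi_t^2}\theta-\frac{S_t}2-\frac{\rho_\tau(r_t)}2\Big].$$
Choose $u$ to be the larger of $140D$ and a near-minimizer in the definition of $N(\Gamma(f)/n)$. The two terms of (9) involving $u$ then sum to at most $CN(\Gamma(f)/n)+CB\Gamma(f)/n$.

**Step 3: part (b).** Here $H(\tau)=0$ and $|\psi|=|r|\le2B'$. By (6), $r^2\le2(Y-f)^2+4DS$. For $\theta\ge2192B'$ it follows that
$$\mathcal E\le2\theta L/n+274\,\mathbb E(Y-f)^2/\theta.$$
Take $\theta=2192B'+\sqrt{n\mathbb E(Y-f)^2/L}$, and use $\mathbb E(Y-f)^2=\mathbb E_X[\sigma(X)]+\|f-f^\star\|_2^2$. This proves (b).

**Step 4: part (a).** Now $|\psi|\le\tau$ and $\psi^2\le\tau\rho_\tau(r)$. By (6),
$$\rho_\tau(Y-f)\le2\rho_\tau(r)+2a^2/\tau\le2\rho_\tau(r)+4S.$$
Taking $\theta=548\tau$ gives
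$$\mathcal E\le\frac{1096\,\tau L}n-\frac18\mathbb E\rho_\tau(Y-f).\tag{10}$$
Part (a) follows from (9), (10) and the next lemma, with total failure probability at most $7e^{-L}<\delta$. □

**Lemma 7.** *With probability at least $1-6e^{-L}$ over the pilot sample, the right side of (10) is at most $CB\Gamma(f)/n$, and $H(\tau)\le CN(L/n)$.*

*Proof.* Define $\Psi$ like $\widehat\Psi$, with each sum replaced by its expectation. Define deterministic levels $\tau_\pm$ by
$$\Psi(\tau_-)+L=3(K+1)L,\qquad\Psi(\tau_+)+L=(K+1)L/3.$$
Apply Lemma 8 to $(Y^\circ-g)^2/D^2$ with $y=\Gamma(g)$ for each $g$, and to $(R\wedge\tau_\pm)^2/\tau_\pm^2$ with $y=L$. With probability at least $1-6e^{-L}$, the functions $\widehat\Psi+L$ and $\Psi+L$ are within a factor 3 of each other at both levels. Hence $\tau_-\le\widehat\Psi^{-1}(KL)\le\tau_+$. It follows that $\Psi(\tau)<4KL$, and that $\Psi(\tau)\ge KL/4$ unless $\tau=140D$.

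For $g\in\mathcal F$ we have $|Y-g|=R+|Y^\circ-g|$ and $|Y^\circ-g|\le\tau$. Therefore
$$\tfrac12(|Y-g|\wedge\tau)^2\le(R\wedge\tau)^2+(Y^\circ-g)^2\le2(|Y-g|\wedge\tau)^2\le4\tau\rho_\tau(Y-g).\tag{11}$$

The first claim is immediate if $\tau=140D$. Otherwise, $\Psi(\tau)\ge KL/4$ and (11) give
$$KL\tau/4\le4n\,\mathbb E\rho_\tau(Y-f)+D\,\Gamma(f).$$
Divide by $32n$, and note that $K/128\ge1096$.

For the second claim put $\varepsilon=L/n$. By $\Psi(\tau)<4KL$ and (11), there is a $g\in\mathcal F$ for which $Q=Y-g(X)$ satisfies $\mathbb E(|Q|\wedge\tau)^2\le8K\varepsilon\tau^2$. In particular $\mathbb P(|Q|>\tau)\le8K\varepsilon$.

Let $y>\tau$. On $\{|Q|>\tau\}$ we have $|Q|\le2|\xi|\le2y+2\rho_y(\xi)$, because $|Q-\xi|\le D\le\tau/2$. By (5),
$$\tfrac14H(\tau)\le\mathbb E(|Q|\wedge\tau)^2/\tau+\mathbb E\big[|Q|\mathbf 1\{|Q|>\tau\}\big]\le24K\varepsilon y+2H(y).$$
For $y\le\tau$ we have $H(\tau)\le H(y)$. Taking the infimum over $y$ gives $H(\tau)\le96K\,N(\varepsilon)$. □

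## D Proof of Theorem 5

*Part (a).* Use Lemma 6 with $\varphi(x)=x$, constant $Z$, and $T$ having the prescribed law of $|Y|$.

If $\mathbb P(T>0)>\varepsilon$, choose $u>0$ with $\mathbb E[T^2/(u+T)^2]=\varepsilon$. Otherwise put $u=0$. In both cases $\varepsilon u\le\mathbb E\rho_u(T)$. By (5) with $g=0$, taking a limit when $u=0$, every $P_\omega$ has $N(\varepsilon)\le5\,\mathbb E\rho_u(T)$.

Set $\beta=\alpha T/(u+T)$, so that $m=\alpha\,\mathbb E\rho_u(T)$. Take the largest $\alpha\le1/8$ for which $m\le B$. Then $\mathbb E\beta^2\le\varepsilon/64$ and $m\ge\min\{B,N(\varepsilon)/40\}$, and Lemma 6 gives the claim.

*A common construction for (b) and (c).* Let $B=1$, let $X$ be uniform on $[0,1]$, and let $\mathcal F$ consist of the constants $0$ and $q$, with the uniform prior. Under $P_p$, let $Y$ be Bernoulli$(p)$ and independent of $X$. Thus $P_q$ is realizable. Given an estimator and $r\ge0$, let $A=\{\|\widehat f-q\|_1\le r\}$.

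Divide $[0,1]$ into $M$ equal cells, and let $\eta$ take independent Bernoulli$(p)$ values on them. Consider the noiseless problem $Y=\eta(X)$. As $M\to\infty$, the sample points lie in distinct cells with probability tending to one. The law of the sample, averaged over $\eta$, therefore tends to $P_p^n$ in total variation. Also $\|\eta\|_1\to p$ in probability.

Hence there is a fixed $\eta$, with $p'=\|\eta\|_1$ within $1/n$ of $p$, under which $A$ has probability at least $\frac23P_p^n(A)$. Its approximation error is at most $p'$, while on $A$
$$\|\widehat f-\eta\|_1\ge\|q-\eta\|_1-r=p'+q-2p'q-r.\tag{12}$$

*Part (b).* Fix $q\in(0,1)$ with $2(1-q)>c$, and take $p=q$ and $r=r_n$. The supposed guarantee gives $P_q^n(A)\ge3/4$. By (12), the error under $\eta$ is at least $2q(1-q)-o(1)$ with probability at least $1/2$. The guarantee bounds it by $cq+o(1)$ with probability at least $3/4$, a contradiction.

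*Part (c).* Take $q=n^{-1/2}$. At $\delta=1/4$, (3) gives $P_q^n(A)\ge3/4$ with $r=C_1n^{-3/4}$, for a constant $C_1>0$. Let $p=q-2r$. For large $n$, the likelihood ratio of $P_q^n$ to $P_p^n$ has second moment
$$\Big(1+\frac{4r^2}{p(1-p)}\Big)^n\le e^{5C_1^2}.$$
By Cauchy–Schwarz, $P_p^n(A)\ge\frac9{16}e^{-5C_1^2}$. Call this lower bound $3\delta_0$.

By (12), the error under $\eta$ is at least $2p'+r-3/n$ with probability at least $2\delta_0$. This problem is noiseless, so (3) at level $\delta_0$ bounds the error by $2p'+O(1/n)$ with probability at least $1-\delta_0$. Since $nr\to\infty$, this is a contradiction for large $n$. □

## E Concentration Inequalities

**Lemma 8.** *Let $Z_1,\dots,Z_n\in[0,1]$ be i.i.d., with sum $\widehat m$ and $m=\mathbb E\widehat m$. For $y>0$, each of $\widehat m\le2m+y$ and $\widehat m\ge m/2-y$ fails with probability at most $e^{-y}$. When both hold, $\widehat m+y$ and $m+y$ are within a factor 3 of each other.*

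*Proof.* Use $\mathbb Ee^{Z}\le e^{2\mathbb EZ}$, $\mathbb Ee^{-Z}\le e^{-\mathbb EZ/2}$ and Markov's inequality. □

The next lemma is a weighted version of the classical ratio bounds for empirical distribution functions [Wellner, 1978].

**Lemma 9.** *Let $(S_t,Z_t)\in[0,D]\times[0,1]$ be i.i.d. and let $x\ge1$. Put $\widehat m(h)=\sum_{t\le n}h(S_t)Z_t$ and $m(h)=\mathbb E\widehat m(h)$. With probability at least $1-4e^{-x}$,*
$$m(h)/4-x\le\widehat m(h)\le3m(h)+9x\qquad\text{for all }h\in\mathcal H.$$

*Proof.* Call an upward closed subset of $[0,D]$ a ray, and identify it with its indicator. Since $h=\int_0^1\mathbf 1\{h>y\}\,dy$, it suffices to treat rays.

For $j\ge1$, let $A_j^-$ be the union of all rays with $m\le4jx$. Let $A_j^+$ be the intersection of all rays with $m\ge4jx$, if there are any. Each is the limit of a monotone sequence of such rays, so $m(A_j^-)\le4jx\le m(A_j^+)$.

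Apply Lemma 8 with $y=jx$. Outside an event of probability $2\sum_je^{-jx}\le4e^{-x}$, we have $\widehat m(A_j^-)\le9jx$ and $\widehat m(A_j^+)\ge jx$ for all $j$.

A ray $A$ with $4(j-1)x\le m(A)<4jx$ is contained in $A_j^-$, and it contains $A_{j-1}^+$ if $j\ge2$. Thus $(j-1)x\le\widehat m(A)\le9jx$, which implies the claim. □

## F The Weight Update and Its Regret Guarantee

**Lemma 10.** *Run steps 1 and 5 of Algorithm 2 on any gains $G_t\ge-D$ that are bounded in $f$ for each $t$. For all $f$ and all $u,\theta\ge3D$,*
$$\sum_t\Big(G_t(f)-\sum_gw_t(g)G_t(g)\Big)\le4\gamma(f)u+2\sum_t\rho_u(G_t(f))+2\theta+\frac1\theta\sum_t\sup_gG_t(g)^2.$$

*Proof.* For $y\ge-1/3$ we have $0\le y-\log(1+y)\le y^2/(1+|y|)$. Hence $b_t$ is nondecreasing in $t$, and $0\le G_t-\widetilde G_t\le\rho_{b_t}(G_t)$.

Define
$$\Phi_t=\min_\mu\Big\{\mu+\sum_g\pi(g)b_t(g)\big(e^{(U_t(g)-\mu)/b_t(g)}-1\big)\Big\}.$$
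The minimizer is $\mu_t$, and $\Phi_1=0$. For every real $y$, the map $b\mapsto b(e^{y/b}-1)$ is nonincreasing. Evaluating the objective for $\Phi_{t+1}$ at $\mu_t$, and replacing $b_{t+1}$ by $b_t$, therefore gives
$$\Phi_{t+1}\le\Phi_t+\sum_gw_t(g)G_t(g).$$

We also have $\Phi_{n+1}\ge\mu_{n+1}-\sup_gb_{n+1}(g)$. The inequality $w_{n+1}(f)\le1$ gives $U_{n+1}(f)\le\mu_{n+1}+\gamma(f)b_{n+1}(f)$. The update of $b$ gives $\sum_tG_t(f)\le U_{n+1}(f)+\gamma(f)b_{n+1}(f)$. The regret is thus at most
$$2\gamma(f)b_{n+1}(f)+\sup_gb_{n+1}(g).\tag{13}$$

It remains to bound $b_{n+1}(g)$. Fix $y\ge3D$, and let $j\le n+1$ be the last index with $b_j(g)\le y$. If $j\le n$, the gap $G_j(g)-\widetilde G_j(g)$ is at most $|G_j(g)|\le y+\rho_y(G_j(g))$. The gap in each later round $t$ is at most $\rho_y(G_t(g))$. Since $\gamma(g)\ge1$,
$$\gamma(g)b_{n+1}(g)\le2\gamma(g)y+\sum_t\rho_y(G_t(g)).$$
Use this in (13), with $y=u$ for the first term and $y=\theta$ for the second. □
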